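# Convex Co-Design and a Sampling-Rate Converse for $\mathcal L_2$-Gain Control by Timer-Free Linear Controllers with Sporadic Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $\mathcal L_2$-gain control of a linear plant whose $p$ outputs are measured at unpredictable times, with gaps in $[T_1,T_2]$. We first give linear matrix inequalities (LMIs) for the co-design of a plant-order controller and a holding device. The main result is a converse. Suppose that $T_1<T_2$ and that some timer-free linear hybrid controller, of any order, achieves the gain $\gamma$. Then the LMIs achieve the same $\gamma$ at every sampling rate above a constant multiple of $(T_2-T_1)^{-1}+\Omega$, where $\Omega$ is a corner frequency of the plant. The constant depends only on $p$ and on a roll-off parameter. That parameter equals $2$ under a monotone roll-off condition and is bounded in terms of the order for every plant. Hence, for $T_1\le T_2/2$ and $\Omega T_2\le1$, the design is optimal in this class up to such a constant factor in the transmission interval. Up to the same constants, the term $\Omega$, and a factor $\sqrt2$ in the gain, the sampling rate required when $T_1=T_2/2$ is a Shannon information rate.

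## I. Introduction

### A. Background

A basic question in networked control is how rarely the output can be transmitted if a prescribed disturbance attenuation is to be kept. Sufficient conditions have been obtained from input-delay models [2], from hybrid Lyapunov functions [3], and recently from $\mu$-synthesis [4]. Merco, Ferrante, Sanfelice, and Pisu [1] combine a linear time-invariant (LTI) controller with a holding device that is overwritten by each measurement, in the spirit of the intersample predictor of [5]. Their co-design conditions are nonconvex, and are handled by a cone complementarity iteration and a line search.

When such a design fails, one does not know whether to blame the algorithm, the Lyapunov function, the controller order, or the architecture. Exact answers exist in other settings. Mirkin [6] solves the $\mathcal H_\infty$ problem when the sampler is also designed and may process the output continuously. Limitations of linear controllers are known for stabilization under clock offsets [7], random losses [8], and signal-to-noise constraints [9]. Rate–cost trade-offs have been studied for quadratic costs [10] and for $\mathcal H_\infty$ control with quantized measurements [11]. To our knowledge, no earlier result bounds the conservatism of a plant-order design for sporadic point measurements, at a prescribed gain, against controllers of arbitrary order.

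### B. Contribution

- We give a convex co-design for the architecture of [1] (Theorem 1).
- We show that the success of any timer-free linear controller implies feasibility of our LMIs, at the same gain and at a sampling rate of order $(T_2-T_1)^{-1}+\Omega$ (Theorem 2). The constant depends on the number of outputs and on a roll-off parameter. No Lyapunov structure is assumed for the competing controller.
- With constants of the same kind and a factor $\sqrt2$ in the gain, we relate the required rate to a log-determinant information rate (Theorem 3).
- We show by example that removing the link from the controller to the holder can cost an unbounded factor in the transmission interval, and that timers can gain one.

The constants are not optimized and grow quickly with the number of outputs. The converse gives no information for periodic sampling.

Section II states the problem, Section III gives the design, and Section IV the converse. Section V contains examples. The technical proofs are in the Appendix.

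### C. Notation

The symbol $|\cdot|$ is the Euclidean or the induced matrix norm, $|v|_R^2=v^*Rv$, and $\operatorname{He}(M)=M+M^\top$. The norms of $\mathcal L_2=\mathcal L_2(\mathbb R)$ and $\mathcal L_2(-\infty,0)$ are $\|\cdot\|$ and $\|\cdot\|_-$, with an extra subscript $R$ when weighted. Signals in $\mathcal L_2^+$ vanish for $t<0$. The set $\mathcal{RH}_\infty$ consists of the proper stable real rational matrices. We write $a\lesssim b$ if $a\le cb$ with $c$ depending only on $p$.

## II. Problem Statement and Solution Outline

### A. System Description

Consider the plant
$$
\mathcal P:\qquad \dot x=Ax+Bu+Wd,\qquad y=Cx,\qquad z=C_ox+Du, \tag{1}
$$
with $x\in\mathbb R^n$ and $y\in\mathbb R^p$. Throughout, $(A,B)$ is stabilizable, $(C,A)$ is detectable, and $C$ has full row rank. Reference [1] treats $D=0$. The output is available at times $(t_k)_{k\in\mathbb Z}$ with
$$
0<T_1\le t_{k+1}-t_k\le T_2 . \tag{2}
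$$
A *timer-free linear controller* has constant matrices, any finite order, and the form
$$
\dot\xi=A_\xi\xi\quad(t\ne t_k),\qquad \xi(t_k^+)=G_\xi\xi(t_k)+B_\xi y(t_k),\qquad u=C_\xi\xi . \tag{3}
$$
This class contains LTI controllers behind a zero-order hold, fixed discrete-time controllers clocked by the arrivals, and controllers based on constant-gain jump observers. It also contains the architecture of [1]:
$$
\dot x_c=A_cx_c+B_c\hat y,\quad u=C_cx_c+D_c\hat y,\quad \dot{\hat y}=Ex_c+H\hat y,\quad \hat y(t_k^+)=y(t_k). \tag{4}
$$

**Definition 1.** A controller *achieves $\gamma$ on $[T_1,T_2]$* if the closed loop is exponentially stable, uniformly over the sequences (2), and the supremum over these sequences of the $\mathcal L_2$ gain from $d$ to $z$ is less than $\gamma$.

**Problem 1.** Given $\gamma>0$, design (4) by convex optimization, and bound the loss in $T_2$ with respect to the best controller (3).

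Let $P_y(s)=C(sI-A)^{-1}W$ and $P_z(s)=C_o(sI-A)^{-1}W$. Our bounds involve two parameters, $\Omega\ge0$ and $\kappa\ge1$.

**Property 1.** Every eigenvalue $\lambda$ of $A$ with $\operatorname{Re}\lambda\ge0$ satisfies $|\lambda|\le\Omega$. Moreover, for $F=P_z$ and for every $F=q^\top P_y$ with $q\in\mathbb R^p$,
$$
\omega|F(j\omega)|\le\kappa\nu\exp\Big(\frac1\nu\int_\nu^{2\nu}\ln|F(j\omega')|\,d\omega'\Big)\qquad\forall\,\nu>\Omega,\ \omega\ge2\nu . \tag{5}
$$

**Lemma 1.** (i) If $\omega|F(j\omega)|$ is nonincreasing for $\omega>\Omega$, then (5) holds with $\kappa=2$.

(ii) Every plant has Property 1 with $\Omega$ equal to twice the spectral radius of $A$ and with $\kappa$ depending only on $n$.

The proof is in Appendix D.

### B. Outline of the Proposed Solution

For the design, we treat $\dot{\hat y}$ as a second control input. This makes a scaled small-gain problem convex.

For the converse, we expose an arbitrary controller (3) to random jitter. Since $B_\xi$ cannot depend on earlier sampling times, disturbances that belong to different sampling histories can be superposed. A successful controller therefore forces every harmful disturbance to produce a predictable output. An analyticity argument converts predictability into a bound on $\dot y$, and this bound is what the LMIs require.

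## III. Controller Design

Let the columns of $N$ form a basis of $\ker[B^\top\ D^\top]$. For given $\gamma,\beta>0$, consider the following LMIs in the symmetric matrices $X$, $Y$, and $R\succ0$:
$$
\begin{bmatrix}\operatorname{He}(XA)+C_o^\top C_o-C^\top RC&XW\\W^\top X&-\gamma^2I\end{bmatrix}
+\frac1{\beta^2}\begin{bmatrix}A^\top\\W^\top\end{bmatrix}C^\top RC\begin{bmatrix}A&W\end{bmatrix}\prec0, \tag{6a}
$$
$$
N^\top\begin{bmatrix}\operatorname{He}(AY)+\gamma^{-2}WW^\top&YC_o^\top\\C_oY&-I\end{bmatrix}N\prec0,\qquad
\begin{bmatrix}X&I\\I&Y\end{bmatrix}\succ0 . \tag{6b}
$$
Feasibility is monotone in $\beta$. Let $\beta^\star(\gamma)\in[0,\infty]$ be the infimum of the feasible values.

With $\eta=y-\hat y$, $\mu=\dot{\hat y}$, and $g=\dot\eta$, define the auxiliary LTI plant
$$
\mathcal G:\quad \dot x=Ax+Bu+Wd,\quad z=C_ox+Du,\quad g=C(Ax+Bu+Wd)-\mu,\quad \hat y=Cx-\eta .
$$
Its controls are $(u,\mu)$ and its measurement is $\hat y$. An LTI controller for $\mathcal G$ is exactly a choice of the six matrices in (4).

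**Theorem 1.** The LMIs (6) are feasible with a given $R$ if and only if some LTI controller stabilizes $\mathcal G$ and makes the map
$$
(\gamma d,\ R^{1/2}\eta)\ \mapsto\ (z,\ \beta^{-1}R^{1/2}g) \tag{7}
$$
have $\mathcal H_\infty$ norm less than one. The controller can be chosen of order $n$. If $\beta T_2<\pi/2$, then any such controller, implemented as (4), achieves $\gamma$ on $[T_1,T_2]$ for every $T_1\in(0,T_2]$.

*Proof.* By [12], a normalized $\mathcal H_\infty$ problem is solvable, and then with a plant-order controller, if and only if there are $X,Y$ satisfying three conditions. The bounded real inequality in $X$ must hold on the kernel of the measurement map. The dual inequality in $Y$ must hold on the annihilator of the control directions. Finally, the coupling inequality in (6b) must hold.

The kernel is $\{\eta=Cx\}$, which gives (6a). Since $\mu$ enters only $g$, through $-I$, every vector in the annihilator has zero $g$-component. Since $\eta$ enters neither $\dot x$ nor $z$, the dual inequality reduces to the first one in (6b).

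For the last claim, let $\bar x=(x,x_c)$. The bounded real lemma gives $P\succ0$, $\delta>0$, and $\gamma'<\gamma$ such that, along flows,
$$
\tfrac{d}{dt}|\bar x|_P^2\le-\delta(|\bar x|^2+|\eta|^2)-|z|^2+\gamma'^2|d|^2+|\eta|_R^2-\beta^{-2}|g|_R^2 .
$$
Let $\tau$ be the time to the next sample. As in [13], take $\phi(\tau)=\beta^{-1}\tan(\beta\tau+\delta')$, with $0<\delta'<\pi/2-\beta T_2$. Then
$$
\tfrac{d}{dt}\big(\phi(\tau)|\eta|_R^2\big)=-(1+\beta^2\phi^2)|\eta|_R^2+2\phi\,\eta^\top Rg\le-|\eta|_R^2+\beta^{-2}|g|_R^2 .
$$
The function $|\bar x|_P^2+\phi(\tau)|\eta|_R^2$ is comparable to $|\bar x|^2+|\eta|^2$ and does not increase at jumps. Adding the two inequalities gives exponential stability and gain at most $\gamma'$. ∎

**Remark 1.** Scaled $\mathcal H_\infty$ synthesis normally involves a scaling and its inverse. Here the link from the controller to the holder removes $R^{-1}$. A related effect makes robust estimator design convex [14].

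## IV. Converse Analysis

### A. Main Results

**Theorem 2.** For every $p$ there is a constant $c_p$ with the following property. Let Property 1 hold and let $T_1<T_2$. If some timer-free linear controller achieves $\gamma$ on $[T_1,T_2]$, then
$$
\beta^\star(\gamma)\le c_p\kappa^2\Big(\frac1{T_2-T_1}+\Omega\Big).
$$
In particular, if $T_1\le T_2/2$ and $\Omega T_2\le1$, then the design of Theorem 1 achieves the same $\gamma$ on every $[T_1',T_2']$ with $T_2'\le T_2/(2c_p\kappa^2)$.

Let $T^\star(\gamma)$ be the supremum of those $T$ for which some controller (3) achieves $\gamma$ on $[T/2,T]$, and let $T_{\rm LMI}(\gamma)=\pi/(2\beta^\star(\gamma))$. Theorems 1 and 2 give
$$
\frac1{T^\star(\gamma)}\le\frac1{T_{\rm LMI}(\gamma)}\le2c_p\kappa^2\Big(\frac1{T^\star(\gamma)}+\Omega\Big).
$$
The constant does not depend on $\gamma$. The estimate therefore remains valid as $\gamma$ approaches the optimal gain under continuous measurement.

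**Remark 2.** The term $\Omega$ cannot be dropped. For the scalar plant $A=\lambda>0$, $B=C=1$, a controller (4) achieves a finite gain for every $T_2$, whereas (6a) forces $\beta>\lambda$.

For $\Theta\succ0$, define
$$
\mathcal I(\Theta)=\sum_{\lambda\in\operatorname{spec}A}\max(\operatorname{Re}\lambda,0)+\frac1{4\pi}\int_{\mathbb R}\ln\det\big(I+P_y(j\omega)^*\Theta^{-1}P_y(j\omega)\big)\,d\omega,
$$
counting eigenvalues with multiplicity. The integral is Shannon's information rate for observing $y$ in white noise of intensity $\Theta$. Call $\Theta$ *$\gamma$-tolerable* if some stabilizing LTI controller, fed continuously with $y+\Theta^{1/2}v$, makes the gain from $(d,v)$ to $z$ less than $\gamma$. Set
$$
\mathcal R(\gamma)=\inf\{\mathcal I(\Theta):\ \Theta\text{ is }\gamma\text{-tolerable}\}.
$$

**Theorem 3.** Let Property 1 hold. The constant $c_p$ can be chosen so that:

(i) if $T_1<T_2$ and some timer-free linear controller achieves $\gamma$ on $[T_1,T_2]$, then $\mathcal R(\gamma)\le c_p\kappa^2\big((T_2-T_1)^{-1}+\Omega\big)$;

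(ii) $\beta^\star(\sqrt2\gamma)\le c_p\kappa^2(\mathcal R(\gamma)+\Omega)$.

Thus, although the samples are exact, a controller (3) under substantial jitter is limited as if each sample carried a bounded amount of information.

### B. Free Motions and Certificates

Let $\mathcal P_\varepsilon$ be the plant (1) with $W$ replaced by $[W\ \ \varepsilon I]$ and $z$ by $(z,\varepsilon x,\varepsilon u)$. Gain bounds for $\mathcal P_\varepsilon$ pass to $\mathcal P$. Conversely, in a uniformly exponentially stable loop, the gains for $\mathcal P_\varepsilon$ tend to those for $\mathcal P$ as $\varepsilon\to0$.

A *free motion* of a plant is a pair $w=(x,d)$ such that $d\in\mathcal L_2$, $\dot x=Ax+Wd$ on $\mathbb R$, and $\|x\|_-<\infty$. Its output is $y_w=Cx$. Define
$$
\mathcal V(w)=\inf\|z\|^2,\qquad J_\gamma(w)=\mathcal V(w)-\gamma^2\|d\|^2 .
$$
The infimum is over the plant trajectories $(\tilde x,u)\in\mathcal L_2$ that are driven by $d$ and satisfy $\tilde x=x$, $u=0$ for $t<0$. So $\mathcal V$ is the cost that cannot be avoided if control starts at time zero.

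By stabilizability, $\mathcal V$ is finite. It is a quadratic form, being the squared distance from a linear function of $w$ to a fixed subspace. Starting control later cannot reduce the cost, so
$$
J_\gamma(w(\cdot+s))\ge J_\gamma(w)\qquad\forall s\ge0 . \tag{8}
$$

**Proposition 1.** Under the hypotheses of Theorem 2, there are $\varepsilon>0$, $\gamma_1<\gamma$, $R\succ0$, a number $\alpha$ with $\Omega<\alpha\lesssim(T_2-T_1)^{-1}+\Omega$, and a constant $c\in(0,1]$ depending only on $p$, such that every free motion of $\mathcal P_\varepsilon$ satisfies
$$
J_{\gamma_1}(w)+c\int_0^\infty e^{-2\alpha t}|y_w(t)|_R^2\,dt\le\|y_w\|_{R,-}^2 . \tag{9}
$$

**Definition 2.** Let $a>\Omega$. A *$(\gamma_1,a,\ell)$-certificate* consists of a matrix $R\succ0$, a stabilizing LTI controller fed continuously with $y+v$, and a scalar $S\in\mathcal{RH}_\infty$, such that $SC(sI-A)^{-1}\in\mathcal{RH}_\infty$, $|S(a)|\ge e^{-\ell}$, and
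$$
\|z\|^2+\|SP_yd+Sv\|_R^2\le\gamma_1^2\|d\|^2+\|v\|_R^2\qquad\forall d,v\in\mathcal L_2 . \tag{10}
$$

**Proposition 2.** Under the hypotheses of Theorem 2, $\mathcal P$ has a $(\gamma_1,a,\ell)$-certificate with $\gamma_1<\gamma$, $a\lesssim(T_2-T_1)^{-1}+\Omega$, and $\ell$ depending only on $p$.

**Proposition 3.** If $\mathcal P$ has Property 1 and a $(\gamma_1,a,\ell)$-certificate, then $\beta^\star(\gamma)+\mathcal R(\gamma)\le c(p,\ell)\,\kappa^2a$ for every $\gamma>\gamma_1$.

The three propositions are proved in Appendices A–C.

### C. Proof of Theorems 2 and 3

Theorem 2 and Theorem 3(i) follow from Propositions 2 and 3, together with Theorem 1.

For Theorem 3(ii), let $\Theta$ be $\gamma$-tolerable and let $a>\mathcal I(\Theta)+2\Omega$. Change output coordinates so that $\Theta=I$. For small $\varepsilon$, the same controller has gain at most some $\gamma_1<\gamma$ on $\mathcal P_\varepsilon$. By dominated convergence, $a>\mathcal I(\Theta)+2\Omega$ still holds for $\mathcal P_\varepsilon$. We work with this plant.

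Let $L$ be its Kalman gain, and let $M=I-C(sI-A+LC)^{-1}L$. Then $MC(sI-A)^{-1}\in\mathcal{RH}_\infty$, and $M[P_y\ \ I]$ is co-inner [15]. Put
$$
S=\det M=\frac{\det(sI-A)}{\det(sI-A+LC)} .
$$
Since $\|M\|_\infty\le1$, the adjugate of $M$ also has norm at most one. The identity $SI=\operatorname{adj}(M)M$ then gives $SC(sI-A)^{-1}\in\mathcal{RH}_\infty$ and $\|SP_yd+Sv\|^2\le\|d\|^2+\|v\|^2$.

On the imaginary axis, $|S|^{-2}=\det(I+P_y^*P_y)$. For $\operatorname{Re}\lambda>0$ and $|\lambda|\le a/2$, we have $\ln|(a+\bar\lambda)/(a-\lambda)|\le8\operatorname{Re}\lambda/a$. The Poisson–Jensen formula (18) below therefore yields $-\ln|S(a)|\le8\mathcal I(\Theta)/a\le8$.

Hence $R=2\gamma_1^2I$ and $S/\sqrt2$ give a $(\sqrt2\gamma_1,a,9)$-certificate for $\mathcal P_\varepsilon$, and thus for $\mathcal P$. Apply Proposition 3 and take the infimum over $a$ and $\Theta$. ∎

## V. Examples

**The unicycle of [1].** Here $P_z=1/(s^2(s+0.01))$ and $P_y=[s\ \ 1]^\top P_z$. For real $q$,
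$$
\omega^2|q^\top P_y(j\omega)|^2=\frac{q_1^2+q_2^2\omega^{-2}}{\omega^2+10^{-4}} ,
$$
and $P_z$ corresponds to $q=(0,1)$. So Property 1 holds with $\Omega=0$ and $\kappa=2$, and $T_{\rm LMI}(\gamma)$ is within an absolute factor of $T^\star(\gamma)$ for every $\gamma$.

Moreover, $\mathcal I(\theta I)\to0$ as $\theta\to\infty$. By Theorem 3(ii), our design handles every $T_2$ once $\gamma$ is large enough. In [1], where additional pole constraints are imposed, feasibility is reported up to $T_2=1.6$.

**The value of holders and of timers.** Let $B=0$, $z=y-u$, and $P_y=(s+1)^{-r}$ with $r\ge2$, and take $T_1=T_2/2$. Property 1 holds with $\Omega=1$ and $\kappa=2$ for every $r$. Below, $\gamma$ is small enough, depending on $r$.

*Timer-free controllers.* Feeding the noisy measurement directly to $u$ shows that $\Theta<\gamma^2$ is tolerable. At frequency zero, tolerability requires $\Theta/(1+\Theta)<\gamma^2$, hence $\Theta<2\gamma^2$. As $\Theta\to0$,
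$$
\mathcal I(\Theta)\sim\frac{\Theta^{-1/(2r)}}{2\sin(\pi/(2r))} .
$$
By Theorem 3, both $T^\star(\gamma)$ and $T_{\rm LMI}(\gamma)$ equal $\gamma^{1/r}/r$ up to absolute constants.

*Holders with $E=0$.* This class includes the zero-order hold. Let $K$ be the transfer function from $\hat y$ to $u$. Under sampling with period $\tau$, the fundamental harmonic of the response to $d=e^{jt}$ gives
$$
|1-K(j)g_\tau|\le2^{r/2}\gamma,\qquad g_\tau=\frac1\tau\int_0^\tau e^{(H-j)t}dt .
$$
We have $g_{T_2}=g_{T_1}(1+e^{(H-j)T_1})/2$ and $|1-e^{(H-j)T_1}|\ge|\sin T_1|$. Comparing $\tau=T_1$ with $\tau=T_2$ yields $|\sin T_1|\le8\cdot2^{r/2}\gamma$. Since $T_2\le T^\star(\gamma)\to0$, it follows that $T_2=O(\gamma)$ for fixed $r$, whatever $H$ and $K$ are.

*Controllers with timers.* Let $u(t)$ extrapolate the polynomial through the last $r$ samples. By the Peano form of the remainder, $|z(t)|$ is at most $T_2^r$ times a B-spline average of $|y^{(r)}|$. The averaging density is supported in $[t-rT_2,t]$ and is bounded by $r/((r-1)T_1)\le4/T_2$. Since $\|y^{(r)}\|\le\|d\|$, the gain is at most $2\sqrt r\,T_2^r$. Every $T_2<\gamma^{1/r}/2$ is therefore admissible. Timers gain a factor of order at least $r$, so Theorem 2 does not extend to controllers that use them.

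## VI. Conclusion

The architecture of [1] admits a convex plant-order design. For $T_1\le T_2/2$ and $\Omega T_2\le1$, no timer-free linear controller improves on its transmission interval, at equal gain, by more than a factor depending on $p$ and $\kappa$. The best dependence on $p$ and the sharp behavior as $T_1\to T_2$ are not determined here.

## References

[1] R. Merco, F. Ferrante, R. G. Sanfelice, and P. Pisu, "Robust output feedback control design in the presence of sporadic measurements," *IEEE Trans. Autom. Control*, 2023; arXiv:2208.04593.

[2] V. Suplin, E. Fridman, and U. Shaked, "Sampled-data $H_\infty$ control and filtering: Nonuniform uncertain sampling," *Automatica*, 2007.

[3] F. Ferrante, F. Gouaisbaut, R. G. Sanfelice, and S. Tarbouriech, "$\mathcal L_2$ state estimation with guaranteed convergence speed in the presence of sporadic measurements," *IEEE Trans. Autom. Control*, 2019; arXiv:1811.01465.

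[4] D. Schwarzmann and J. Lunze, "Robust control design for LTI systems with sampling-time jitter," arXiv:2611.17046, 2026.

[5] I. Karafyllis and C. Kravaris, "From continuous-time design to sampled-data design of observers," *IEEE Trans. Autom. Control*, 2009.

[6] L. Mirkin, "Intermittent redesign of analog controllers via the Youla parameter," *IEEE Trans. Autom. Control*, 2017; arXiv:1510.00184.

[7] M. Wakaiki, K. Okano, and J. P. Hespanha, "Stabilization of systems with asynchronous sensors and controllers," *Automatica*, 2017; arXiv:1601.07888.

[8] N. Elia, "Remote stabilization over fading channels," *Systems Control Lett.*, 2005.

[9] J. H. Braslavsky, R. H. Middleton, and J. S. Freudenberg, "Feedback stabilization over signal-to-noise ratio constrained channels," *IEEE Trans. Autom. Control*, 2007.

[10] T. Tanaka, P. Mohajerin Esfahani, and S. K. Mitter, "LQG control with minimum directed information: Semidefinite programming approach," *IEEE Trans. Autom. Control*, 2018.

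[11] V. Malik, V. Kostina, and B. Hassibi, "Rate-cost trade-offs in H-infinity control with initial state uncertainty," arXiv:2609.21270, 2026.

[12] P. Gahinet and P. Apkarian, "A linear matrix inequality approach to $H_\infty$ control," *Int. J. Robust Nonlinear Control*, 1994.

[13] D. Carnevale, A. R. Teel, and D. Nešić, "A Lyapunov proof of an improved maximum allowable transfer interval for networked control systems," *IEEE Trans. Autom. Control*, 2007.

[14] C. W. Scherer and İ. E. Köse, "Robustness with dynamic IQCs: An exact state-space characterization of nominal stability with applications to robust estimation," *Automatica*, 2008.

[15] K. Zhou, J. C. Doyle, and K. Glover, *Robust and Optimal Control*. Prentice Hall, 1996.

[16] A. Megretski and S. Treil, "Power distribution inequalities in optimization and robustness of uncertain systems," *J. Math. Systems Estim. Control*, 1993.

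[17] A. Feintuch and B. A. Francis, "Uniformly optimal control of linear feedback systems," *Automatica*, 1985.

[18] B. A. Francis, *A Course in $H_\infty$ Control Theory*. Springer, 1987.

[19] D. J. Newman, "Derivative bounds for Müntz polynomials," *J. Approx. Theory*, 1976.

## Appendix

### A. Proof of Proposition 1

Put $\Delta=T_2-T_1$, $T=(T_1+T_2)/2$, $m=\lceil T(2p/\Delta+\Omega)\rceil$, and $\vartheta=T/m$. Then
$$
p\vartheta\le\Delta/2,\qquad m\ge p+1,\qquad \Omega\le1/\vartheta\lesssim1/\Delta+\Omega .
$$
For a free motion $w$, define
$$
\pi_k(w)=\big(y_w(-kT+(i-p)\vartheta)\big)_{i=0}^p\in\mathbb R^{p(p+1)},\qquad\Gamma(w)=\sum_{k\ge1}\pi_k(w)\pi_k(w)^\top .
$$
Since $x,\dot x\in\mathcal L_2(-\infty,0)$, the series converges and $x$ is bounded on $(-\infty,0]$.

A *move* is a tuple $\mathbf w=(w_0,\dots,w_p)$ of free motions with zero sum. Its *head* is $h(\mathbf w)=\big(y_{w_i}((i-p)\vartheta)\big)_{i=0}^p$. We write $\bar J_\gamma(\mathbf w)$ and $\bar\Gamma(\mathbf w)$ for the averages of $J_\gamma(w_i)$ and $\Gamma(w_i)$ over $i$.

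**Lemma 2.** Suppose that a controller (3) achieves $\gamma$ on $[T_1,T_2]$ for a plant of the form (1). If moves $\mathbf w^1,\dots,\mathbf w^L$ satisfy
$$
\sum_lh(\mathbf w^l)h(\mathbf w^l)^\top\succeq2\sum_l\bar\Gamma(\mathbf w^l), \tag{11}
$$
then $\sum_l\bar J_\gamma(\mathbf w^l)\le0$.

*Proof.* **Construction.** For $f\in\mathbb R^L$, let $\mathbf w(f)=\sum_lf^l\mathbf w^l$, with components $w_i(f)$, and write $h(\mathbf w(f))=\mathsf Hf$. By (11), every $\pi_k(w_i(f))$ lies in the range of $\mathsf H$. Define a positive linear map on symmetric matrices by
$$
\Psi(ff^\top)=\mathsf H^\dagger\,\bar\Gamma(\mathbf w(f))\,\mathsf H^{\dagger\top},
$$
where $\dagger$ denotes the pseudoinverse. By (11), $\Psi(I)\preceq I/2$, so $\Psi$ has norm at most $1/2$.

Let $\iota_0,\iota_1,\dots$ be independent and uniform on $\{0,\dots,p\}$. Let $f_0$ be independent of them, finitely valued, and such that $\mathbb Ef_0f_0^\top=I-\Psi(I)$. Write $\mathbb E_k$ for conditional expectation given $f_0,\iota_0,\dots,\iota_k$, and set $\mathbb E_{-1}=0$. Define recursively
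$$
w^{(k)}=w_{\iota_k}(f_k)\quad(k\ge0),\qquad f_k=-\mathsf H^\dagger\sum_{l<k}\pi_{k-l}(w^{(l)})\quad(k\ge1),
$$
and put $(x_k,d_k)(t)=w^{(k)}(t+kT)$.

Sample at the times $0,T,2T,\dots$ and $s_k=-kT+(\iota_k-p)\vartheta$, $k\ge1$. This sequence satisfies (2). The choice of $f_k$ gives
$$
\sum_{l\le k}Cx_l(s_k)=0\qquad\forall k\ge1 . \tag{12}
$$

Moves have zero sum, so $\mathbb E_{k-1}w^{(k)}=0$ for $k\ge1$, and distinct $w^{(k)}$ are uncorrelated. The matrices $\Sigma_K=\sum_{k\le K}\mathbb Ef_kf_k^\top$ therefore satisfy $\Sigma_K\preceq I-\Psi(I)+\Psi(\Sigma_{K-1})$. By induction, $\Sigma_K\preceq I$. The limit solves $\Sigma=I-\Psi(I)+\Psi(\Sigma)$, and hence $\Sigma=I$. Consequently $d=\sum_kd_k$ converges in mean square in $\mathcal L_2$, and
$$
\sum_k\mathbb EJ_\gamma(w^{(k)})=\sum_l\bar J_\gamma(\mathbf w^l). \tag{13}
$$

**Conditional means of the closed loop.** Let $\chi=(x,\xi)$ be the left-continuous $\mathcal L_2$ response to $d$, and let $\Phi$ be the closed-loop transition matrix. Put
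$$
e_k(t)=\mathbb E_k\chi(t)-\Big(\sum_{l\le k}x_l(t),\ 0\Big),
$$
so that $e_k=\mathbb E_ke_l$ for $l\ge k$. Let $\tau_0=0$ and $\tau_k=-kT-p\vartheta$ for $k\ge1$.

The only sample in $[\tau_k,\tau_{k-1})$ is $s_k$. Since the controller is timer-free, the closed-loop equations on this interval depend only on $\iota_k$. Thus $\mathbb E_k\chi$ solves them with the input $\sum_{l\le k}d_l$. By (12), so does $(\sum_{l\le k}x_l,0)$. Hence $e_k(t)=\Phi(t,\tau_k)e_k(\tau_k)$ on $[\tau_k,\tau_{k-1}]$, and iteration gives
$$
e_k(\tau_k)=\mathbb E_k\big[\Phi(\tau_k,\tau_l)e_l(\tau_l)\big]\qquad\forall l\ge k\ge1 .
$$
The moments $\mathbb E|e_l(\tau_l)|^2$ are bounded, because $|\chi(t)|$ is at most a constant times $\|d\|$ and $\Sigma=I$. Letting $l\to\infty$ and using uniform exponential stability, we obtain $e_k(\tau_k)=0$. It follows that $e_k(t)=0$ for all $t\le-kT$ and $k\ge0$.

**Energy balance.** Apply $\mathbb E_k-\mathbb E_{k-1}$ to $(x,u,d)$. The result is an $\mathcal L_2$ plant trajectory driven by $d_k$. For $t\le-kT$, its state is $x_k$ and its control is zero. Its regulated output therefore has energy at least $\mathcal V(w^{(k)})$. By orthogonality,
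$$
0\ge\mathbb E\big(\|z\|^2-\gamma^2\|d\|^2\big)\ge\sum_k\mathbb EJ_\gamma(w^{(k)}).
$$
Together with (13), this proves the lemma. ∎

**Lemma 3.** Let $q_0,\dots,q_p$ be real matrices of equal size with $p$ columns, and suppose that $R=\sum_iq_i^\top q_i\succ0$. There is $\rho\in[12,(12p^2)^{p+1}]$ such that
$$
\max_{1\le i\le p}|(\zeta^iq_i-q_0)v|\ge\frac{3p}\rho|v|_R\qquad\text{for all }|\zeta|=\rho,\ v\in\mathbb C^p .
$$

*Proof.* Suppose that the claim fails for each $\rho_l=(12p^2)^{l+1}$, $l=0,\dots,p$, at some $\zeta_l$ and $v_l$ with $|v_l|_R=1$. Then $|(\zeta_l^iq_i-q_0)v_l|<1/4$, so $|q_iv_l|\le\frac54\rho_l^{-i}$. Since $|v_l|_R=1$, this forces $|q_0v_l|\ge3/4$. Hence
$$
\tfrac12\rho_l^{-i}\le|q_iv_l|\le\tfrac54\rho_l^{-i}\qquad(0\le i,l\le p).
$$
Take a nontrivial relation $\sum_la_lv_l=0$, and put $b_{li}=|a_l|\rho_l^{-i}$. Call $l$ *active at $i$* if $b_{li}\ge\frac2{5p}\max_{l'}b_{l'i}$. Because $\sum_la_lq_iv_l=0$, at least two indices are active at each $i$.

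If $l$ is active at $i$ and $l'>l$, then
$$
\frac{b_{l',i+1}}{b_{l,i+1}}\le\frac{5p}{24p^2}<\frac2{5p},
$$
so $l'$ is not active at $i+1$. The smallest active index therefore decreases strictly with $i$. It is at most $p-1$ at $i=0$, hence negative at $i=p$, a contradiction. ∎

*Proof of Proposition 1.* **A multiplier.** We use convex separation, as in losslessness proofs for the S-procedure [16]. Choose $\gamma_0<\gamma_1<\gamma$ and $\varepsilon>0$ so that the controller achieves $\gamma_0$ for $\mathcal P_\varepsilon$ with one more regulated output $\varepsilon x$. Let $J'$ be the form $J_{\gamma_0}$ of that plant, and let $J$ be the form $J_{\gamma_1}$ of $\mathcal P_\varepsilon$.

By Lemma 2, the convex cone generated by the pairs $(\bar J',\,hh^\top-2\bar\Gamma)$ contains no pair $(s,Z)$ with $s>0$ and $Z\succ0$. So there are $\lambda_0\ge0$ and $\Lambda\succeq0$, not both zero, with
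$$
\lambda_0\bar J'+h^\top\Lambda h\le2\operatorname{tr}(\Lambda\bar\Gamma)\quad\text{for all moves.}
$$
In $\mathcal P_\varepsilon$, every smooth compactly supported $x$ belongs to a free motion. Since $C$ is onto, every head is attained by a move with $\bar\Gamma=0$. Hence $\lambda_0>0$, and we normalize $\lambda_0=1$.

Next, $J'-J\ge\varepsilon^2\|x\|_-^2+(\gamma_1^2-\gamma_0^2)\|d\|^2$, which dominates a positive multiple of $\sup_{t\le0}|x(t)|^2$. We may therefore replace $J'$ by $J$ and add a small positive multiple of $I$ to $\Lambda$.

Write $\frac{p+1}2\Lambda=Q^\top Q$ with $Q=[q_0\ \cdots\ q_p]$, and let $R=\sum_iq_i^\top q_i\succ0$. Fix a free motion $w$ and put $y_k=y_w(k\vartheta)$. Use the move with $w_i=w$, $w_0=-w$, and all other entries zero. By Cauchy–Schwarz and $m\ge p+1$, we obtain the case $k=-p$ of
$$
J(w)+|q_iy_{k+i}-q_0y_k|^2\le4\sum_{l<k}|y_l|_R^2\qquad(k\ge-p,\ 1\le i\le p). \tag{14}
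$$
The other cases follow by shifting $w$ and using (8).

**Prediction.** Take $\rho$ from Lemma 3, and set
$$
\mathcal Q=5\sum_{l<0}|y_l|_R^2-J(w),\qquad\Xi=\sum_{k\ge0}\rho^{-2k}|y_k|_R^2 .
$$
By (14), $\mathcal Q\ge\sum_{l<0}|y_l|_R^2$. Also $\Xi<\infty$, because the exponential growth rate of $y_w$ is at most $\Omega\le1/\vartheta$.

Let $\tilde y_k=y_k$ for $k\ge0$ and $\tilde y_k=0$ otherwise. The quantity $|q_i\tilde y_{k+i}-q_0\tilde y_k|^2$ vanishes for $k<-p$. By (14), it is at most $4\mathcal Q$ for $-p\le k<0$, and at most $\mathcal Q+4\sum_{0\le l<k}|y_l|_R^2$ for $k\ge0$. Multiply by $\rho^{-2k}$ and sum over $k$ and $i$. Parseval's identity and Lemma 3 give
$$
9p^2\rho^{-2}\,\Xi\le8p\rho^{2p}\mathcal Q+8p\rho^{-2}\,\Xi ,
$$
so $\Xi\le8\rho^{2p+2}\mathcal Q$.

Apply this to $w(\cdot+s)$, use (8), and average over $s\in[0,\vartheta)$. With $\alpha=(\ln\rho)/\vartheta$, and with $R$ replaced by $5R/\vartheta$, we obtain (9). ∎

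### B. Proof of Proposition 2

Consider an LTI plant with exogenous input $e$, control $u$, regulated output $z$, measurement $y$, and no feedthrough from $u$ to $y$. Call it *regular* if it is stabilizable and detectable, the feedthrough $u\to z$ is injective, the feedthrough $e\to y$ is surjective, and these two channels have no invariant zeros on the imaginary axis.

**Lemma 4.** Suppose that a regular plant has the following property. Whenever $e\in\mathcal L_2$ and the state on $(-\infty,0)$ is an $\mathcal L_2$ solution with $u=0$ and $y=0$, the infimum of $\|z\|$ over its $\mathcal L_2$ continuations is at most $\|e\|$. Then, for every $\delta>0$, some stabilizing LTI controller gives closed-loop norm less than $1+\delta$.

*Proof.* Take an observer-based stabilizing controller with innovation $r$, and add a signal $\mu$ to its control. Then $z=G_1e+G_2\mu$ and $r=G_3e$, with $G_i\in\mathcal{RH}_\infty$. Every choice $\mu=Qr$ with $Q\in\mathcal{RH}_\infty$ is stabilizing. For regular plants, the four-block distance formula [17], [18] reads
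$$
\inf_{Q\in\mathcal{RH}_\infty}\|G_1+G_2QG_3\|_\infty=\sup_{\|e\|\le1,\ G_3e\in\mathcal L_2^+}\ \inf_{\mu\in\mathcal L_2^+}\|G_1e+G_2\mu\| . \tag{15}
$$
If $r,\mu\in\mathcal L_2^+$, then the observer state, $u$, and $y$ vanish for $t<0$. As $\mu$ ranges over $\mathcal L_2^+$, all $\mathcal L_2$ continuations are obtained. So the right-hand side of (15) is at most one. ∎

*Proof of Proposition 2.* Take the data of Proposition 1, and change output coordinates so that $R=I$. Put $a=2\alpha$ and $P_u(s)=C(sI-A)^{-1}B$. Give $\mathcal P_\varepsilon$ the measurement $y+v$, the exogenous input $(\gamma_1d,v)$, an additional control $\mu$, and the additional regulated output
$$
z'=\frac{\sqrt c}2\Big(y+v-P_u(a)u-\frac{s-a}{s+a}\,\mu\Big). \tag{16}
$$
This plant is regular.

A past with zero controls and zero measurement is the past of a free motion $w$, with $v=-y_w$ for $t<0$. For any $\mathcal L_2$ continuation, $f=y+v-P_u(a)u$ lies in $\mathcal L_2^+$. Its Laplace transform at $a$ does not depend on $u$:
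$$
\hat f(a)=\int_0^\infty e^{-at}(y_w+v)\,dt .
$$
The distance from $f$ to $\frac{s-a}{s+a}\mathcal L_2^+$ is $\sqrt{2a}\,|\hat f(a)|$. By Cauchy–Schwarz and $c\le1$,
$$
\inf_\mu\|z'\|^2\le c\int_0^\infty e^{-2\alpha t}|y_w|^2dt+\int_0^\infty|v|^2dt .
$$
Together with (9), this verifies the hypothesis of Lemma 4. Hence some stabilizing controller gives
$$
\|z\|^2+\|z'\|^2\le(1+\delta)^2(\gamma_1^2\|d\|^2+\|v\|^2), \tag{17}
$$
where we choose $\delta\le1$ with $(1+\delta)\gamma_1<\gamma$.

In closed loop, $z'=(1+\delta)M(P_yd+v)$ for some $M\in\mathcal{RH}_\infty$. Inequality (17) gives $\|M\|_\infty\le1$, and internal stability gives $MC(sI-A)^{-1}\in\mathcal{RH}_\infty$. At $s=a$, both controls drop out of (16), so $M(a)=\frac{\sqrt c}{2(1+\delta)}I$.

Let $S=\det M$. Then $|S(a)|\ge(\sqrt c/4)^p$, and $SI=\operatorname{adj}(M)M$ with $\|\operatorname{adj}M\|_\infty\le1$. Thus (17) gives a certificate with level $(1+\delta)\gamma_1$ and weight $(1+\delta)^2I$. It restricts from $\mathcal P_\varepsilon$ to $\mathcal P$. ∎

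### C. Proof of Proposition 3

In this proof, implied constants may also depend on $\ell$. Change output coordinates so that $R=I$, which preserves Property 1.

**Frequency bounds.** Write the closed loop as $z=G_{zd}d+G_{zv}v$, where $G_{zd}=P_z+G_{zv}P_y$. Inequality (10) holds at each frequency, so
$$
|S|\le1,\qquad|G_{zv}|\le1,\qquad|P_y|\le\gamma_1/|S|,\qquad|P_z|\le2\gamma_1/|S| .
$$
The Poisson–Jensen formula, with the sum over the zeros of $S$ in $\operatorname{Re}s>0$, reads
$$
\sum_\lambda\ln\Big|\frac{a+\bar\lambda}{a-\lambda}\Big|+\frac1\pi\int_{\mathbb R}\frac{a}{a^2+\omega^2}\ln\frac1{|S(j\omega)|}\,d\omega=\ln\frac1{|S(a)|} . \tag{18}
$$
All terms are nonnegative. Let $Z$ be the multiset of these zeros with $|\lambda|\le a$. Each contributes at least $\operatorname{Re}\lambda/(2a)$. Therefore
$$
\sum_{\lambda\in Z}\operatorname{Re}\lambda\le2a\ell,\qquad\int_{-\nu}^\nu\ln\frac1{|S(j\omega)|}\,d\omega\le\frac{2\pi\ell\nu^2}a\quad(\nu\ge a). \tag{19}
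$$
In particular, the geometric mean of $1/|S|$ over $[a,2a]$ is at most $e^{4\pi\ell}$. Apply (5) with $\nu=a$ to $P_z$ and to the rows of $P_y$. With $b=4(\sqrt p+2)e^{4\pi\ell}\kappa a$, we get
$$
|\omega|\big(|P_y(j\omega)|+|P_z(j\omega)|\big)\le b\gamma_1/4\qquad(|\omega|\ge b). \tag{20}
$$

**The bound on $\mathcal R$.** The matrix $\Theta=\gamma_1^2I$ is $\gamma$-tolerable. The integrand of $\mathcal I(\Theta)$ is at most $p\ln(2/|S|^2)$ for $|\omega|\le b$, and at most $pb^2/\omega^2$ elsewhere.

By detectability, an unstable eigenvalue has at most $p$ Jordan blocks, and the size of the largest one is its order as a pole of $C(sI-A)^{-1}$. This order is at most its multiplicity in $Z$. So the eigenvalue sum in $\mathcal I(\Theta)$ is at most $2pa\ell$. With (19), this gives $\mathcal R(\gamma)\lesssim b^2/a\lesssim\kappa^2a$.

**A band-limited filter.** For the bound on $\beta^\star$, we pass to $\mathcal P_\varepsilon$. Fix $\delta\in(0,1]$ with $(1+\delta)\gamma_1<\gamma$. For small $\varepsilon$, the certificate remains valid after replacing $(\gamma_1,R,S,\ell)$ by $((1+\delta)\gamma_1,(1+\delta)^2R,S/(1+\delta),\ell+1)$. We normalize again to $R=I$ and keep the same $b$. Since $\omega(j\omega I-A)^{-1}$ is bounded for $|\omega|\ge b$, inequality (20) holds for small $\varepsilon$ with right-hand side $b\gamma_1/2$.

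Define, for $\operatorname{Re}s>0$,
$$
S_0(s)=\prod_{\lambda\in Z}\frac{s-\lambda}{s+\bar\lambda}\ \exp\Big(-\frac1\pi\int_{-b}^b\frac{\ln(1/|S(j\omega)|)}{s-j\omega}\,d\omega\Big).
$$
Then $|S_0|\le1$, and $|S_0(j\omega)|=|S(j\omega)|$ for almost all $|\omega|<b$. For $|s|\ge2b$,
$$
|1-S_0(s)|\le\frac2{|s|}\Big(2\sum_{\lambda\in Z}\operatorname{Re}\lambda+\frac1\pi\int_{-b}^b\ln\frac1{|S|}\,d\omega\Big).
$$
For $|s|\le2b$, we have $|s(1-S_0)|\le4b$. By (19), the function $M_0=s(1-S_0)$ therefore lies in $\mathcal H_\infty$, with $\|M_0\|_\infty\lesssim\kappa^2a$.

The function $N_0=sS_0C(sI-A)^{-1}$ also lies in $\mathcal H_\infty$. Indeed, $s(sI-A)^{-1}$ is bounded in the right half-plane for $|s|\ge a$. On the half-disc $|s|\le a$, the quotient $S/S_0$ is bounded away from zero, since it is a finite Blaschke product without zeros there times an outer function of modulus one on $j(-b,b)$. There we use the boundedness of $SC(sI-A)^{-1}$.

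Every free motion satisfies
$$
\dot y_w=M_0y_w+N_0Wd\quad\text{on }(-\infty,0). \tag{21}
$$
If $x$ vanishes in the remote past, this follows by Laplace transformation from $s=M_0+sS_0$. In general, multiply $x$ by a smooth cutoff $\varphi$ that rises from $0$ to $1$ on $[-\tau-1,-\tau]$. The forcing term becomes $\varphi Wd+\dot\varphi x$, which tends to $Wd$ in $\mathcal L_2$ as $\tau\to\infty$. Since $M_0$ and $N_0$ are bounded and causal, (21) follows.

**A derivative bound.** The next estimate plays the role of Newman's inequality for exponential sums [19]. Fix a free motion $w$, and put $\mathcal Q=2\|y_w\|_-^2-J_{\gamma_1}(w)$. Drive the closed loop of the certificate with $d$ and $v=-y_w1_{\{t<0\}}$. For $t<0$, its unique $\mathcal L_2$ response has plant state $x$ and zero control. Hence $\mathcal V(w)\le\|z\|^2$, and (10) gives
$$
\|y_w\|_-^2+\|SP_yd+Sv\|^2\le\mathcal Q,\qquad\text{so that}\qquad\|SP_yd\|\le2\sqrt{\mathcal Q}.
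$$
In terms of Fourier transforms, $\gamma_1^2|\hat d|^2+|\hat v|^2-|\hat z|^2$ is nonnegative at every frequency. For $|\omega|\ge b$, we have $|\hat z|\le\frac{\gamma_1}2|\hat d|+|\hat v|$, so it is at least $\frac{\gamma_1^2}2|\hat d|^2-|\hat v|^2$. Thus the component $d_{\rm hi}$ of $d$ on $|\omega|\ge b$ satisfies $\gamma_1^2\|d_{\rm hi}\|^2\le2\mathcal Q$. By (21),
$$
\|\dot y_w\|_-\le\|M_0\|_\infty\|y_w\|_-+b\|SP_yd\|+\tfrac{b\gamma_1}2\|d_{\rm hi}\|\le(\|M_0\|_\infty+3b)\sqrt{\mathcal Q}.
$$
With $\beta=\sqrt2(\|M_0\|_\infty+3b)\lesssim\kappa^2a$ and $R'=2I$, this reads
$$
\mathcal V(w)+\beta^{-2}\|\dot y_w\|_{R',-}^2\le\gamma_1^2\|d\|^2+\|y_w\|_{R',-}^2 . \tag{22}
$$

**Feasibility of the LMIs.** The auxiliary plant $\mathcal G$ built from $\mathcal P_\varepsilon$ is regular. A past with zero controls and zero measurement is the past of a free motion, with $\eta=y_w$ and $g=\dot y_w$. For $t>0$, choose $u$ to approach $\mathcal V(w)$, and choose $\mu$ so that $g=0$.

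By (22), Lemma 4 applies to the map (7) with parameters $(\gamma_1,R',\beta)$. For every $\delta'>0$, some controller therefore makes (7) have norm less than one with parameters $((1+\delta')\gamma_1,(1+\delta')^2R',(1+\delta')\beta)$. This bound passes to $\mathcal P$. Theorem 1 then gives $\beta^\star(\gamma)\le\beta$. ∎

### D. Proof of Lemma 1

(i) For $\omega'\in[\nu,2\nu]$ and $\omega\ge2\nu$, monotonicity gives $|F(j\omega')|\ge\omega|F(j\omega)|/(2\nu)$.

(ii) Fix $\nu>\Omega$ and $\omega\ge2\nu$. Choose unit vectors $v_1,v_2$ such that $f=v_1^*Fv_2$ satisfies $|f(j\omega)|=|F(j\omega)|$. Then $|f|\le|F|$ everywhere, and
$$
sf(s)=\psi(\nu/s)\,\frac{s^n}{\det(sI-A)}
$$
for a polynomial $\psi$ of degree less than $n$. For $|s|>\Omega$, the last factor has modulus between $(2/3)^n$ and $2^n$.

The function $\zeta\mapsto\int_1^2\ln|1/(jt)-\zeta|\,dt$ is continuous on $\mathbb C$ and equals $\ln|\zeta|+o(1)$ at infinity. It is therefore at least $\ln(1+|\zeta|)-\ln c_0$ for an absolute constant $c_0\ge1$. Applying this to each linear factor of $\psi$ gives (5) with $\kappa=2(3c_0)^n$. ∎
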